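\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Two Determinants Suffice to Show that Howard's Policy Iteration is
Subexponential for Deterministic MDPs with Rewards of Fixed Bit-size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Howard's Policy Iteration (HPI) solves a Markov Decision Problem by repeatedly
switching every state to a greedy action. Mukherjee and Kalyanakrishnan (2025)
proved that if transitions are deterministic and rewards have fixed bit-size,
then HPI takes subexponentially many iterations, whatever the discount factor.
Their argument rests on a theorem of Borwein, Erd\'elyi, and K\'os about the
multiplicity of $1$ as a root of a polynomial. We give a short, elementary
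proof of the same bound, for all values of the parameters, that needs no
estimate of this multiplicity. Its main step is to add up the absolute values
of the coefficients of two classical determinants. The only results used
without proof are basic linear algebra and the existence of an optimal policy.
\end{abstract}

\section{Introduction}

A Markov Decision Problem (MDP) describes an agent that collects rewards while
moving between states \citep{puterman}. A \textit{deterministic} MDP (DMDP) is
a tuple $(S,A,T,R,\gamma)$, with $n$ states in $S$ and $k$ actions in $A$.
Taking action $a$ at state $s$ earns $R(s,a)\in\mathbb{R}$ and leads to the
state $T(s,a)$. A \textit{policy} is a map $\pi:S\to A$. If following $\pi$
from $s$ earns the rewards $r_0,r_1,\dots$, then the \textit{value} of $s$
under the discount factor $\gamma\in[0,1)$ is
\[
V^\pi_\gamma(s)=\sum_{t\ge0}r_t\gamma^t .
\]
There is always an \textit{optimal} policy $\pi^\star$, meaning that
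$V^{\pi^\star}_\gamma(s)\ge V^\pi_\gamma(s)$ for all $\pi$ and $s$
\citep[Chapter~6]{puterman}. Howard's Policy Iteration (HPI) \citep{howard} is
a standard way to find one. We are concerned with how many policies it visits
along the way.

\subsection{Bit-size of rewards}

Following \citet{mk}, define the \textit{bit-size} of $R$ as the least integer
$b\ge1$ for which some map $r\mapsto\alpha r+\beta$ with $\alpha>0$ sends all
rewards into $\{0,1,\dots,2^b-1\}$. For instance, $b=1$ whenever there are only
two distinct rewards. We take $b$ to be finite, since the bound below is
otherwise vacuous.

\subsection{Upper bound and proof sketch}

Our aim is a simpler proof of the following theorem. All logarithms are
natural.

\begin{theorem}[\citealp{mk}]
\label{thm:main}
On a DMDP with $n$ states, $k$ actions, rewards of bit-size $b$, and any
discount factor $\gamma\in[0,1)$, every run of HPI visits at most
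$nk\cdot u\exp(u)$ policies, where
$u=O\!\left(\sqrt{nb}\log\frac nb+b\right)$.
\end{theorem}

We keep the outer plan of the original proof. When $\gamma$ is not too close to
$1$, a contraction argument bounds the number of iterations. Moreover, the
choices available to HPI are determined by the signs of certain integer
polynomials at $\gamma$, so they stop changing once $\gamma$ has passed all
their roots in $(0,1)$. The whole difficulty is to show that such a root $\tau$
cannot be very close to $1$.

This is the step we replace. Keeping a non-zero root away from $0$ is trivial:
its absolute value is at least the reciprocal of the sum of the absolute values
of the coefficients. We therefore move $\tau$ towards $0$, by the map
\[
G(x)=\prod_{0\le i<j<m}(x^i-x^j).
\]
If $\tau$ is near $1$, then $G(\tau)$ is a product of $\binom m2$ small
numbers. Yet $G$ is a Vandermonde determinant up to sign, so it expands into
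only $m!$ signed monomials. Consequently a second determinant, Sylvester's,
gives an integer polynomial with moderate coefficients that vanishes at
$G(\tau)$. The trivial bound for this polynomial, with $m\approx\sqrt{n/b}$,
yields the theorem.

Section~\ref{sec:background} specifies HPI, Section~\ref{sec:related} compares
our argument with earlier ones, and Section~\ref{sec:proof} contains the proof.

\section{Background}
\label{sec:background}

\subsection{Policy Iteration}

Policy Iteration compares actions through their \textit{Q-values}
\[
Q^\pi_\gamma(s,a)=R(s,a)+\gamma V^\pi_\gamma(T(s,a)).
\]
We omit the subscript when $\gamma$ is fixed. Note that
$V^\pi(s)=Q^\pi(s,\pi(s))$. Replacing each reward $r$ by $\alpha r+\beta$
replaces each Q-value $q$ by $\alpha q+\beta/(1-\gamma)$, which preserves all
comparisons if $\alpha>0$. Hence we assume from now on that the rewards lie in
$\{0,1,\dots,2^b-1\}$.

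\subsection{Howard's PI}

\begin{center}
\fbox{\parbox{0.85\textwidth}{
\underline{One iteration of HPI from policy $\pi$}\\[4pt]
1. At each state $s$, keep $\pi'(s)=\pi(s)$ if this action maximises
$Q^\pi(s,\cdot)$. Otherwise let $\pi'(s)$ be any maximiser.\\
2. Stop if $\pi'=\pi$. Otherwise continue from $\pi'$.}}
\end{center}

A \textit{run} is any sequence $\pi_0,\pi_1,\dots$ produced by these rules,
with any initial policy and any choice of maximisers. Each iteration satisfies
the standard improvement inequality
\begin{equation}
\label{eq:improve}
V^{\pi'}(s)\ge\max_{a\in A}Q^\pi(s,a)\qquad\text{for all }s\in S.
\end{equation}
To see this, put $s'=T(s,\pi'(s))$ and write
\[
V^{\pi'}(s)=\max_{a\in A}Q^\pi(s,a)+\gamma\bigl(V^{\pi'}(s')-V^\pi(s')\bigr).
\]
The maximum is at least $V^\pi(s)$, so the least entry $\mu$ of
$V^{\pi'}-V^\pi$ satisfies $\mu\ge\gamma\mu$. Thus $\mu\ge0$, and
\eqref{eq:improve} follows. In particular, the value of a switched state
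strictly increases, so only the last policy of a run can be optimal.

\section{Related Work}
\label{sec:related}

On general MDPs, HPI takes $O(k^n/n)$ iterations \citep{mansour}. Determinism
alone does not give a subexponential bound: \citet{zhong} construct DMDPs with
at most two actions per state on which HPI takes $\exp(\Omega(n))$ iterations.
For rewards of constant bit-size, they obtain a lower bound of
$\exp(\Omega((n/\log n)^{1/4}))$.

Bounds polynomial in $n$, $k$, and $1/(1-\gamma)$ were proved by \citet{ye} and
sharpened by \citet{hmz} and \citet{scherrer}. Our Lemma~\ref{lem:contraction}
is Scherrer's bound, with essentially his proof. \citet{asadi} combined a bound
of this type with estimates on the roots of integer polynomials, obtaining a
subexponential bound for strategy iteration on games with unary weights.

The proof of Theorem~\ref{thm:main} by \citet{mk} is the source of the sign
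polynomial in Lemma~\ref{lem:sign}, and of the transfer of a run to a smaller
discount factor. To locate the roots, they factor out $(x-1)^z$, estimate the
coefficients of the quotient by binomial sums, substitute $1-x$ for $x$, and
apply Lagrange's root bound. The result is subexponential only because of a
theorem of \citet{bek}, which implies that $z=O(\sqrt{d(1+\log H)})$ for an
integer polynomial of degree $d$ with coefficients bounded by $H$. Our
Theorem~\ref{thm:root} replaces this whole chain, including the cited theorem.

\citet{ggk} bound the closely related Blackwell threshold, both by the route
just described and through a theorem of \citet{dubickas} on algebraic numbers
near $1$. Their second route also uses Mahler measures, Landau's inequality,
and a separate argument for small degrees. For $b=\Theta(n)$ it gives the
exponent $O(n\sqrt{\log n})$, where Theorem~\ref{thm:main} requires $O(n)$.
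\citet{aggk} sharpen such threshold bounds by applying known separation results
to polynomials of smaller degree and height.

Both of our devices are classical. Comparing a small determinant in the powers
of $\tau$ with an arithmetic lower bound is the method of \citet{mw}; for this
method and its Vandermonde form, see the survey by \citet{amoroso}. Bounding a
non-zero value $G(\tau)$ from below through the resultant of $P(x)$ and
$y-G(x)$ is a device used by \citet{rump}. Our contribution is to notice that
the two combine into one explicit inequality that gives Theorem~\ref{thm:main}
for every $n$ and $b$, and whose proof needs no minimal polynomials, complex
roots, or Mahler measures.

\section{Subexponential Upper Bound for Discounted Reward}
\label{sec:proof}

Section~\ref{sec:threshold} handles discount factors up to a threshold
$1-1/U$. Section~\ref{sec:sign} expresses the comparisons made by HPI through
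polynomials, and Section~\ref{sec:root} bounds their roots. We choose $U$ and
finish the proof in Section~\ref{sec:final}.

\subsection{Discount factors up to a threshold}
\label{sec:threshold}

\begin{lemma}
\label{lem:contraction}
If $U>1$ and $\gamma\le1-1/U$, then every run of HPI visits at most
$nk\lceil U\log U\rceil$ policies.
\end{lemma}

\begin{proof}
Write $V^\star$ and $Q^\star$ for the values and Q-values of $\pi^\star$, and
define
\[
\delta(s,a)=V^\star(s)-Q^\star(s,a),\quad
D(\pi)=\max_s\delta(s,\pi(s)),\quad
E(\pi)=\max_s\bigl(V^\star(s)-V^\pi(s)\bigr).
\]
With $s'=T(s,\pi(s))$, we have
\[
V^\star(s)-V^\pi(s)=\delta(s,\pi(s))+\gamma\bigl(V^\star(s')-V^\pi(s')\bigr).
\]
The last bracket lies in $[0,E(\pi)]$, so
$(1-\gamma)E(\pi)\le D(\pi)\le E(\pi)$. If HPI moves from $\pi$ to $\pi'$, then
\eqref{eq:improve} gives
$V^{\pi'}(s)\ge Q^\pi(s,\pi^\star(s))\ge V^\star(s)-\gamma E(\pi)$, so
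$E(\pi')\le\gamma E(\pi)$.

Let $h=\lceil U\log U\rceil$, so that $\gamma^h<e^{-h/U}\le1/U\le1-\gamma$. If
the run reaches $\pi_{t+h}$, then $\pi_t$ is not optimal. Hence $E(\pi_t)>0$
and
\[
D(\pi_{t+h})\le E(\pi_{t+h})\le\gamma^hE(\pi_t)<(1-\gamma)E(\pi_t)\le D(\pi_t).
\]
Thus $D(\pi_0),D(\pi_h),D(\pi_{2h}),\dots$ are distinct. Each is one of the
$nk$ numbers $\delta(s,a)$, so the run does not reach $\pi_{nkh}$.
\end{proof}

\subsection{Q-difference sign polynomial}
\label{sec:sign}

The \textit{length} $\|P\|$ of a polynomial $P$ is the sum of the absolute
values of its coefficients.

\begin{lemma}
\label{lem:sign}
For every policy $\pi$, state $s$, and actions $a,a'$, there is a (possibly
zero) integer polynomial $f$, of degree at most $3n$ and length at most
$12n2^b$, such that $f(\gamma)$ and $Q^\pi_\gamma(s,a)-Q^\pi_\gamma(s,a')$ have
the same sign for all $\gamma\in[0,1)$.
\end{lemma}

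\begin{proof}
Let $r_0,r_1,\dots$ be the rewards earned by taking $a$ at $s$ and then
following $\pi$, so that $Q^\pi_\gamma(s,a)=\sum_t r_t\gamma^t$. Two of the
states at times $1,\dots,n+1$ coincide, so there is a period
$c\in\{1,\dots,n\}$ with $r_{t+c}=r_t$ for all $t\ge n$. Hence
$(1-x^c)\sum_t r_tx^t$ is a polynomial of degree less than $2n$. Define $r'_t$
and $c'$ in the same way for $a'$. Then
\[
f(x)=(1-x^c)(1-x^{c'})\sum_{t\ge0}(r_t-r'_t)x^t
\]
is an integer polynomial of degree less than $3n$, and it has the required
sign. Each coefficient is a signed sum of at most four of the differences
$r_t-r'_t$, so $\|f\|\le3n\cdot4\cdot2^b$.
\end{proof}

\subsection{Distance of roots from 1}
\label{sec:root}

This subsection is independent of MDPs. The polynomial below may be reducible,
and may vanish at $1$ to any order.

\begin{theorem}
\label{thm:root}
Let $\tau\in(0,1)$ be a root of a non-zero integer polynomial $P$ of degree at
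most $d$ and length at most $L$. Then for every integer $m\ge2$,
\[
\frac1{1-\tau}<(2L)^m\,m^{4d/m}.
\]
\end{theorem}

\begin{proof}
The bound increases with $d$, so we may take $d=\deg P\ge1$.

\medskip\noindent\textit{Vandermonde's determinant.}
Let $K=\binom m2$. Vandermonde's formula at the points $1,x,\dots,x^{m-1}$
gives
\[
G(x):=\prod_{0\le i<j<m}(x^i-x^j)=\pm\det\bigl(x^{ij}\bigr)_{0\le i,j<m}.
\]
The determinant is a sum of $m!$ signed monomials, so
$1+\|G\|\le1+m!\le m^m$. The product shows that the degree $N$ of $G$ satisfies
$1\le N\le mK$. At $x=\tau$, each of its $K$ factors is positive and at most
$1-\tau^m$, and $1-\tau^m\le m(1-\tau)$. Hence $\theta:=G(\tau)$ satisfies
\begin{equation}
\label{eq:small}
0<\theta<1\qquad\text{and}\qquad\theta\le\bigl(m(1-\tau)\bigr)^K.
\end{equation}

\medskip\noindent\textit{Sylvester's determinant.}
Consider, in this order, the $d+N$ polynomials
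\begin{equation}
\label{eq:rows}
x^i\bigl(y-G(x)\bigr)\quad(0\le i<d),\qquad\quad x^jP(x)\quad(0\le j<N).
\end{equation}
Each has degree less than $d+N$ in $x$. Let $W(y)$ be the square matrix whose
rows list their coefficients of $1,x,\dots,x^{d+N-1}$. The integer polynomial
$F(y)=\det W(y)$ has three properties.
\begin{enumerate}
\item $F$ is not the zero polynomial. Indeed, $y$ occurs only in the first $d$
diagonal entries of $W$, so the coefficient of $y^d$ in $F$ is the determinant
of the bottom-right $N\times N$ block. This block is triangular, with the
leading coefficient of $P$ all along its diagonal.
\item $F(\theta)=0$. All the polynomials in \eqref{eq:rows} vanish at
$(x,y)=(\tau,\theta)$, so the vector $(1,\tau,\dots,\tau^{d+N-1})^{\top}$ lies
in the kernel of $W(\theta)$.
\item $\|F\|\le m^{md}L^{mK}$. Length is subadditive and submultiplicative, so
expanding the determinant gives
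\[
\|F\|\le\prod_i\sum_j\|W_{ij}\|=(1+\|G\|)^d\,\|P\|^N\le m^{md}L^{mK}.
\]
\end{enumerate}

\noindent\textit{Comparison.}
Let the lowest non-zero term of $F$ have degree $\ell$. At $y=\theta$, this
term has absolute value at least $\theta^\ell$. It is cancelled by the higher
terms, whose absolute values add up to at most $\theta^{\ell+1}\|F\|$.
Therefore, by \eqref{eq:small},
\[
1\le\theta\,\|F\|\le\bigl(m(1-\tau)\bigr)^K\,m^{md}\,L^{mK}.
\]
Taking $K$-th roots gives $1/(1-\tau)\le mL^m\,m^{md/K}$. The theorem follows,
since $m<2^m$ and $K\ge m^2/4$.
\end{proof}

For $m=2$ we have $G(x)=1-x$ and $F(y)=\pm P(1-y)$, which is the substitution
made by \citet{mk}. On its own it gives a bound exponential in $d$. They reduce
that bound by controlling the multiplicity of the root $1$, whereas we only
need to increase $m$.

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:final}

Let $m\ge2$ be the least integer with $n\le bm^2$, and set
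\[
U=m^{21bm},\qquad\gamma_0=1-1/U.
\]
Suppose that $\tau\in(0,1)$ is a root of a non-zero polynomial $f$ from
Lemma~\ref{lem:sign}. We have $12n/m\le12bm$ and
$24\cdot n\cdot2^b\le m^5\cdot m^{b+2}\cdot m^b\le m^{9b}$, so
Theorem~\ref{thm:root} gives
\begin{equation}
\label{eq:U}
\frac1{1-\tau}<(24n2^b)^m\,m^{12n/m}\le U.
\end{equation}
That is, $\tau<\gamma_0$. Each $f$ is therefore identically zero or has no root
in $[\gamma_0,1)$, and in either case its sign is constant on this interval.

It follows that for every $\pi$ and $s$, the set of actions maximising
$Q^\pi_\gamma(s,\cdot)$ is the same for all $\gamma\in[\gamma_0,1)$. So every
run of HPI with $\gamma>\gamma_0$, however it breaks ties, is also a run with
discount factor $\gamma_0$. Lemma~\ref{lem:contraction}, applied at
$\min\{\gamma,\gamma_0\}$, now shows that every run visits at most
\[
nk\lceil U\log U\rceil\le nk\cdot u\exp(u)
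\]
policies, where $u=1+\log U=1+21\,bm\log m$.

If $n>4b$, then $m\le2\sqrt{n/b}\le n/b$, so $u\le1+42\sqrt{nb}\log\frac nb$.
If $n\le4b$, then $m=2$ and $u=O(b)$. This suffices even when $\log\frac nb$ is
negative, because $\sqrt x\log x\ge-2/e$ for $x>0$ implies
$\sqrt{nb}\log\frac nb+b\ge(1-2/e)\,b$. In both cases
$u=O\!\left(\sqrt{nb}\log\frac nb+b\right)$. \qed

\section{Conclusion}

We have derived the subexponential bound for HPI on DMDPs from a contraction
argument, the eventual periodicity of rewards, and the expansion of two
determinants. All constants in the proof are explicit.

Our choice of $m$ was made for brevity, and another choice gives slightly more.
Suppose that $\log n\le b\le n/2$. Put $q=n/b$ and
$m=\lceil\sqrt{q\log q}\,\rceil$, so that $2\le m\le q^2$, and let $U$ be the
middle expression in \eqref{eq:U}. Then $\log U=O(mb+(n/m)\log q)$, and the
same argument proves Theorem~\ref{thm:main} with
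$u=O\bigl(\sqrt{nb\log(n/b)}\bigr)$. For $b=\Theta(\log n)$, the exponent drops
from $O(\sqrt n\log^{3/2}n)$ to $O(\sqrt n\log n)$, the order that \citet{ggk}
obtain for the Blackwell threshold. A gap remains between these upper bounds
and the lower bounds of \citet{zhong}, whose exponents grow roughly as
$n^{1/4}$.

\end{document}
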